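# Simulating dependent agents by independent attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ju's Minimal Coalition Logic gives up the independence of agents. They asked whether Coalition Logic can simulate this, and they discussed the idea that dependent actions result from independent *attempts*. We make that idea precise and determine, for finite models, when it works. Agents choose attempts independently and settle conflicts by a deterministic asynchronous read/write protocol, with at most $k$ agents trying at a time. First, we show that such a protocol exists exactly when the available joint actions meet a connectivity condition depending on $k$. Second, we allow each action to be refined into finitely many ways of performing it. Our main theorem says that the bound $k$ can then be removed exactly when all graphs of unilateral deviations are connected and certain groups attached to them are finite. Consequently, whatever can be settled three at a time can, after refinement, be settled with no bound. Third, for three or more agents, the resulting classes of finite models determine exactly three logics of group agency. Two are decidable and the third is $\Pi^0_1$-complete. All three have Minimal Coalition Logic as their coalition fragment.

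**Keywords:** General concurrent game models, independence of agents, trying, granularity of actions, wait-free protocols, Cohen–Macaulay complexes

## 1 Introduction

### Minimal Coalition Logic MCL

Coalition Logic CL [Pau02] assumes that disjoint coalitions can always combine their available actions. This fails as soon as two agents want the same chair. Li and Ju [LJ25] removed this assumption, together with seriality and determinism. They obtained *general concurrent game models* and axiomatized their logic MCL.

Three of their remarks are our starting point. They ask whether CL can simulate the lack of independence, and they see no natural way to do so (Section 5.5). They consider reading actions as attempts, and they object that this trivializes availability and sits badly with determinism (Section 4.2). They also observe that whether an assumption holds can depend on the granularity of actions (Section 4.3).

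### Our work

We let $n$ agents choose attempts independently and then communicate by reading and writing. The actions finally performed must be jointly available, and jointly available attempts must succeed. We call a state *$k$-negotiable* if this can be guaranteed whenever at most $k$ agents are trying at once. All models are finite.

The case $k=1$ amounts to an arbiter who makes the agents take turns. Every state is $1$-negotiable, and this yields a simulation of MCL in CL with two additional agents (Fact 4). The case $k=n$, called *wait-free*, has no arbiter. The substantial question is when the arbiter can be dismissed. We prove three theorems.

1. **Fixed actions.** A state is $k$-negotiable exactly when the links in its complex of available joint actions are sufficiently connected (Theorem 1). The $n$ conditions form a strict hierarchy.

2. **Actions up to granularity.** Fix an available joint action. Its *deviation graph* joins two available profiles extending it when they differ for one agent. Its *deviation group* consists of the closed walks in this graph, modulo those in which at most two agents deviate. Our main result, Theorem 2, says that the following are equivalent:
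   - the state has a finite wait-free negotiable refinement;
   - it has a finite $3$-negotiable refinement;
   - all its deviation graphs are connected and all its deviation groups are finite.

3. **Logics.** Let $\mathsf L_k$ be the logic of $k$-negotiable models in a language with group STIT operators. For $n\ge3$, we have $\mathsf L_1\subsetneq\mathsf L_2\subsetneq\mathsf L_3=\dots=\mathsf L_n$. The first two logics are decidable, and the last is not recursively axiomatizable (Theorem 3).

For example, suppose that $n\ge3$ agents must sit on different chairs. Without an arbiter they need $2n-1$ chairs. If there may be finitely many ways of sitting, then $n+2$ chairs suffice and $n+1$ do not.

### Related work

Work following [LJ25] includes completeness for the combinations of the three assumptions [LJ24], representation of powers [CJÅ26], and the lattice of logics between MCL and CL [WD26]. Conditional abilities are studied in [GJ22]. Group STIT with independent agents is undecidable from three agents on [HS08].

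Theorem 1 builds on distributed computing. Its wait-free case is essentially a consequence of the asynchronous computability theorem [HS99] and the convergence algorithm of Borowsky and Gafni [BG97, SHG17]. We adapt that algorithm to bounded concurrency. Bounded concurrency has the power of $k$-set consensus, and it is characterized in [GHKR16] by the existence of maps from iterated protocol complexes. A connectivity criterion for colorless simplex agreement is given in [RV26]. The bounds $2n-1$ and $n+k-1$ in our chair example are familiar from [A+12] and [Gaf06]. Fundamental groups were used to prove undecidability of task solvability in [HR97, GK99].

These works keep the outputs fixed, and then homotopy groups of every dimension can be obstructions. Theorem 2 shows that a finite refinement can remove all obstructions above dimension one. Deviation groups are the groups of $2$-homotopy classes of closed galleries of Tits [Tit81]. Their finiteness is necessary by a discrete form of an argument of Smale on open maps [Sma57]. Walsh [Wal76] proved converses for continuous maps of manifolds. We need a finite complex, a simplicial map to an unsubdivided target, and high connectivity of every link. We know of no earlier construction with these properties.

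### Our brief reasons for this notion of simulation

Negotiation answers the two objections mentioned above. Availability remains nontrivial, since it constrains what is performed. Determinism is recovered once the timing is counted as a choice. Wait-freedom also retains an idea behind independence: nobody can be kept from acting by another agent's delay. Other accounts of trying are possible, and our theorems concern this one.

### Structure of the paper

Section 2 gives the general settings. Section 3 treats negotiation with fixed actions. Section 4 proves the main theorem, and Section 5 applies it to logic. Section 6 lists some open questions.

## 2 General settings

### 2.1 Language

Let $\mathrm{AG}=\{1,\dots,n\}$, where $n\ge2$.

**Definition 1 (The language $\Psi$).** *State formulas* $\phi$ and *move formulas* $\theta$ are given as follows, where $p$ is an atom and $A\subseteq\mathrm{AG}$:
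$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid\forall\theta,\qquad \theta::=\mathsf X\phi\mid\neg\theta\mid(\theta\wedge\theta)\mid[A]\theta.$$

We write $\exists\theta$ for $\neg\forall\neg\theta$, and $\langle\!\langle A\rangle\!\rangle\phi$ for $\exists[A]\mathsf X\phi$. *Coalition formulas* are built from $\top$ and atoms by connectives and the operators $\langle\!\langle A\rangle\!\rangle$. They form the language of CL and MCL.

### 2.2 Models and semantics

**Definition 2 (Models).** A *model* is a finite general concurrent game model. It has finite nonempty sets of states and actions, a labeling of states by sets of atoms, and a set of states $\mathrm{out}(s,\sigma)$ for each state $s$ and action profile $\sigma$.

The outcomes of a joint action are the outcomes of all profiles extending it. A joint action is *available* if it has an outcome. A state is *terminal* if nothing is available there.

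A *move* at $s$ is a pair $(\sigma,t)$ with $\sigma$ a profile and $t\in\mathrm{out}(s,\sigma)$. The modal clauses are these:

- $\forall\theta$ holds at $s$ iff $\theta$ holds at every move at $s$.
- $\mathsf X\phi$ holds at $(\sigma,t)$ iff $\phi$ holds at $t$.
- $[A]\theta$ holds at $(\sigma,t)$ iff $\theta$ holds at every move $(\sigma',t')$ at the same state with $\sigma'|_A=\sigma|_A$.

Thus $\langle\!\langle A\rangle\!\rangle$ has its meaning from [LJ25]. The language also expresses conditional abilities. For instance, $\forall([A]\mathsf X\phi\to\neg[A]\neg[A\cup B]\mathsf X\psi)$ says that, however $A$ ensures $\phi$, the coalition $B$ can join in so that $\psi$ is ensured.

### 2.3 Action systems

A joint action is a set of agent–action pairs. So the available joint actions at a nonterminal state $s$ form a simplicial complex $K_s$. Our constructions pass through slightly more general objects.

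**Definition 3 (Action systems).** An *action system* $P$ over $N\subseteq\mathrm{AG}$ consists of finite sets $P_A$ for $A\subseteq N$, with $P_\emptyset$ a singleton, and surjective restriction maps $x\mapsto x|_B$ from $P_A$ to $P_B$ for $B\subseteq A$. We require $x|_A=x$ and $(x|_B)|_C=x|_C$.

- An element $x\in P_A$ is a *face*, with agents $\mathrm{ag}(x)=A$ and *rank* $r(x)=|N-A|$. We write $x\le y$ if $x$ is a restriction of $y$.
- Faces with one agent are *vertices*. Faces of rank $0$ are *profiles*.
- The *link* $\mathrm{lk}\,x$ consists of the faces $y\ge x$, regarded as an action system over $N-A$ with empty face $x$.
- $P$ is an *action complex* if each face is determined by its vertices.

The action complexes over $\mathrm{AG}$ are, up to isomorphism, the complexes $K_s$. In an action complex we identify $\mathrm{lk}\,x$ with $\{y-x:y\supseteq x\}$. It lists what is available conditionally on $x$.

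We regard an action system as a space, with one simplex for each nonempty face. As usual, $(-1)$-connected means nonempty, and every space is $(-2)$-connected. A map is *$d$-connected* if it is bijective on $\pi_q$ for $q<d$ and surjective on $\pi_d$. We use the following standard facts about CW complexes freely (see [Hat02]).

- A map is $d$-connected iff, up to homotopy equivalence, it only adds cells of dimension above $d$.
- Attaching a cone along a $(d-1)$-connected space gives a $d$-connected inclusion.
- The join of a $d$-connected and a $d'$-connected space is $(d+d'+2)$-connected.

**Definition 4 (Levels).** $P$ has *level $k$* if $\mathrm{lk}\,x$ is $(\min(k,r(x))-2)$-connected for every face $x$, including the empty one. A face $x$ is *spherical* if $\mathrm{lk}\,x$ is $(r(x)-2)$-connected. $P$ is *Cohen–Macaulay* (CM) if all its faces are spherical.

Level $k$ is the homotopical form of Serre's condition $(S_k)$. Every action system has level $1$, and level $n$ means CM.

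**Fact 1.** *Let $f:P'\to P$ be a map of action systems over $N$ that commutes with restrictions, and let $P$ have level $k$. Assume that the preimage of each closed simplex with $j\ge1$ vertices is $(j-2)$-connected. Then $P'$ is $(\min(k,|N|)-2)$-connected.*

*Proof.* We may assume $k,|N|\ge2$. We use [BWW05, Theorem 1.1]: if $f:X\to Y$ is a map of finite posets, $Y$ is connected, and each $f^{-1}(Y_{\le y})$ is $\dim f^{-1}(Y_{<y})$-connected, then
$$X\simeq Y\vee\bigvee_y f^{-1}(Y_{\le y})*Y_{>y}.$$
Apply it to the posets of nonempty faces. The summand for a face with $j$ vertices is $(j+\min(k,|N|-j)-2)$-connected. ∎

**Definition 5 (Deviation graphs and groups).** The *deviation graph* $D(x)$ has the profiles $w\ge x$ as nodes. For $a\in N-\mathrm{ag}(x)$, two distinct nodes are joined by an *$a$-edge* if they have the same restriction to $N-\{a\}$.

Suppose $D(x)$ is connected. Attach a disc along every closed walk whose edges belong to at most two agents. The fundamental group of the resulting space is the *deviation group* $\Gamma(x)$.

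**Fact 2.**
1. *$P$ has level $2$ iff all its deviation graphs are connected.*
2. *Let $P$ have level $2$, and let $r(x)\ge3$. If $\mathrm{lk}\,y$ is simply connected for all $y>x$ with $r(y)\ge3$, then $\Gamma(x)\cong\pi_1(\mathrm{lk}\,x)$.*
3. *If $P$ has level $3$, then all its deviation groups are trivial.*

*Proof.* If $r(x)\le1$, then $D(x)$ is complete. Let $r(x)\ge2$. Build the barycentric subdivision of $\mathrm{lk}\,x$ by adding the faces $y>x$ in order of increasing rank. Adding $y$ cones off a copy of $\mathrm{lk}\,y$. Ranks $0$ and $1$ give the graph obtained from $D(x)$ by replacing, for each $a$, every maximal clique of $a$-edges by a star.

(1) At level $2$, all later steps cone off connected spaces, and the final space is connected. So $D(x)$ is connected. Conversely, adjacent profiles share a vertex of $\mathrm{lk}\,x$. So $\mathrm{lk}\,x$ is connected if $D(x)$ is.

(2) The stars fill the closed walks of one agent, and the faces of rank $2$ fill those of two agents. Later steps cone off simply connected spaces and do not change $\pi_1$.

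(3) Use (2) when $r(x)\ge3$, and the definition otherwise. ∎

### 2.4 Granularity of actions

**Definition 6 (Refinements).** A *refinement* $f:P'\to P$ is a family of maps $P'_A\to P_A$ that commutes with restrictions and meets the following condition: whenever $f(x)\le\tau$, there is $y\ge x$ with $f(y)=\tau$.

Refinements are surjective, and they compose. For complexes, a refinement splits each action into finitely many ways of performing it. Two such ways may conflict even if the actions do not. However, whichever way a coalition acts, every original extension remains available in some way.

A model *refines* another if it has the same states, labeling and terminal states, and there are refinements $f_s:K'_s\to K_s$ with $\mathrm{out}'(s,\sigma)=\mathrm{out}(s,f_s(\sigma))$ for all available profiles $\sigma$.

**Fact 3.** *Refining a model preserves the truth value of every state formula at every state.*

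*Proof.* Use simultaneous induction on state and move formulas, comparing $(\sigma,t)$ with $(f_s(\sigma),t)$. The case of $[A]$ is the condition in Definition 6. ∎

## 3 On trying

### 3.1 Negotiation

We use the standard snapshot model [HS99]. Each agent owns a register. In one step, it writes its register, reads all registers at once (a *snapshot*), or *performs* an action and stops.

Let $K$ be an action complex over $\mathrm{AG}$. A *protocol* gives each agent a deterministic program. Its input, the *attempt*, is any vertex of $K$ belonging to that agent. A *run* is a finite or infinite interleaving of steps. An agent is *trying* from its first step until it performs. A run is *$k$-concurrent* if at most $k$ agents are trying at any moment.

**Definition 7 (Negotiability).** $K$ is *$k$-negotiable* if some protocol meets the following conditions in all $k$-concurrent runs:

- **(N1)** No agent takes infinitely many steps.
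- **(N2)** The performed actions form a face of $K$.
- **(N3)** If the attempts of the agents that take steps form a face of $K$, then every performed action is the attempted one.

We say *wait-free negotiable* for $n$-negotiable. A model is $k$-negotiable if all its complexes $K_s$ are.

**Remarks.** Suppose that a protocol meets these conditions, with $k=1$, for a family of joint actions that is closed under subsets and gives each agent some action. Run a coalition first and the others afterwards. This shows that every member of the family extends to a profile in it. That is the availability condition of [LJ25]. By Theorem 1 below it is also sufficient, which supports their view that MCL is minimal.

### 3.2 Simulating MCL in CL

Let $\mathcal M$ be a $k$-negotiable model with fixed protocols. We define a concurrent game model $\mathcal M^*$ with two more agents, $\mathsf{sch}$ and $\mathsf{nat}$.

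Its states are the pairs $(s,W)$ with $W\subseteq\mathrm{AG}$. Old atoms hold as at $s$. A new atom $\mathsf{ok}_a$ holds iff $a\in W$. As in [LJ25], a new atom $\mathsf{tm}$ marks the states where $s$ is terminal, and these states only loop. At the other states, the following choices are made independently:

- each $a\in\mathrm{AG}$ chooses an attempt;
- $\mathsf{sch}$ chooses, for each tuple of attempts, a $k$-concurrent run in which everybody performs;
- $\mathsf{nat}$ chooses an outcome for each available profile.

The next state is $(t,W')$, where $t$ is the chosen outcome of the performed profile and $W'$ is the set of agents that performed their attempts. The model is serial, independent and deterministic.

Let $*$ fix atoms and commute with connectives, and put
$$(\langle\!\langle A\rangle\!\rangle\phi)^*=\neg\mathsf{tm}\wedge\langle\!\langle A\cup\{\mathsf{sch}\}\rangle\!\rangle\Big(\phi^*\wedge\bigwedge_{a\in A}\mathsf{ok}_a\Big).$$

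**Fact 4.** *A coalition formula $\phi$ holds at $s$ in $\mathcal M$ iff $\phi^*$ holds at $(s,W)$ in $\mathcal M^*$.*

*Proof.* We give the modal step of the induction. Suppose an available $\sigma_A$ ensures $\phi$. Let $A$ attempt it, and let $\mathsf{sch}$ run the agents one by one, beginning with $A$. By (N3) and (N2), the performed profile is available and extends $\sigma_A$.

Conversely, suppose attempts $\sigma_A$ and a choice of $\mathsf{sch}$ witness the translation. These attempts are performed, so $\sigma_A$ is available. The other agents can complete them to any available profile extending $\sigma_A$. That profile is performed by (N3), and $\mathsf{nat}$ can choose any of its outcomes. So $\sigma_A$ ensures $\phi$. ∎

### 3.3 Which action complexes are negotiable?

**Theorem 1.** *An action complex $K$ over $\mathrm{AG}$ is $k$-negotiable iff it has level $k$.*

*Proof.* **From negotiability to level $k$.** Let $x$ be a face with $j=\min(k,r(x))\ge2$. Run the agents of $x$ one by one with attempts $x$. They perform $x$.

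Let $J$ be the complex of all joint attempts of the other agents that consist of vertices of $\mathrm{lk}\,x$. It is a join of $r(x)$ nonempty sets. So its $(j-1)$-skeleton $J_0$ is $(j-2)$-connected.

Let these agents continue the run, with one modification. Each first announces itself. Before each step of the protocol it takes a snapshot, and it quits with a dummy output if it sees more than $j$ announcements. By (N1), nobody takes infinitely many steps in any run of the modified protocol.

The asynchronous computability theorem [HS99] therefore gives a subdivision of $J$ and a labeling $\mu$ of its vertices by outputs, with the following property. The labels of a simplex lying in a face $\tau$ of $J$ all occur in one run in which only the agents of $\tau$ take steps, with inputs $\tau$.

By (N2), $\mu$ defines a continuous map $J_0\to\mathrm{lk}\,x$. By (N3), it maps each face of $J_0\cap\mathrm{lk}\,x$ into itself, so it is homotopic there to the inclusion. A sphere of dimension at most $j-2$ in $\mathrm{lk}\,x$ can be pushed into $J_0\cap\mathrm{lk}\,x$ and contracted in $J_0$. Applying $\mu$ contracts it in $\mathrm{lk}\,x$.

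**From level $k$ to negotiability.** We proceed in four steps.

*Step 1: deleting an agent preserves level $k$.* Let $y$ be a face of rank $r$ without the agent $a$. We obtain $\mathrm{lk}\,y$ from its part without $a$ by coning off the links of the vertices of $a$. These links are $(\min(k,r-1)-2)$-connected, as is $\mathrm{lk}\,y$. Hence so is the part without $a$.

*Step 2: a subroutine for at most $k$ callers.* A *proposal* is a pair $(a,\kappa)$, where $\kappa$ is a face without $a$. Let $I$ be the complex of all sets $S$ of at most $k$ proposals by distinct agents. For nonempty $S$, let $\kappa(S)$ be the intersection of the proposed faces. Let $Q(S)$ be the part of $\mathrm{lk}\,\kappa(S)$ on the agents of $S$.

The complex $Q(S)$ grows with $S$, and it is $(|S|-2)$-connected by Step 1. By induction on skeleta, there is a continuous map $I\to K$ that sends each $S$ into $Q(S)$. Simplicial approximation gives a simplicial map $g:\mathrm{Sd}^dI\to K$ with the same property, where $\mathrm{Sd}$ is barycentric subdivision.

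A caller starts with its proposal as its value and does the following $d+1$ times. It writes its value into a fresh field, takes a snapshot, and adopts the set of values seen in that field as its new value. The sets seen in one field are nonempty and nested. So the final values form a chain of faces $F$ of $\mathrm{Sd}^dI$. The caller's *result* is $(\tau,\kappa)=(g(F),\kappa(S))$, where $S$ is the set of proposals occurring in $F$.

The faces $\tau$ are nonempty and nested, and they involve only callers. Each $\tau\cup\kappa$ is a face. Each $\kappa$ contains the intersection of all proposed faces.

*Step 3: the protocol.* Agent $a$ behaves as follows.

- **Round $0$.** Write the attempt and take a snapshot. Write the set $V_a$ of attempts seen and take another snapshot. If all sets $V_b$ seen are faces, perform the attempt. Otherwise take the largest one that is a face, or $\emptyset$ if there is none. Remove any vertex of $a$ from it to get $\kappa_a$.
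- **Round $i\ge1$.** Take a snapshot. If it shows a result posted for round $i$, adopt one. Otherwise call the $i$-th copy of the subroutine with $(a,\kappa_a)$. Post the result and take a snapshot of the results for this round. If the smallest $\tau$ seen has a vertex of $a$, perform it. Otherwise take a result $(\tau,\kappa)$ with the largest $\tau$ seen, and remove any vertex of $a$ from $\tau\cup\kappa$ to get the new $\kappa_a$.

*Step 4: correctness.* All callers in round $i$ start before the first post of that round, and none performs before it. So they are all trying at one moment, and there are at most $k$ of them.

Let $Z_i$ be the set of actions performed in rounds below $i$, at any time in the run. We claim that $Z_i$ is a face, and that $Z_i\subseteq\kappa_a$ whenever $a$ enters round $i$.

Suppose $b$ performs in round $0$. Then $V_b$ is a face containing its attempt. These sets are nested, so $Z_1$ is a face. An agent that goes on saw a nonface that $b$ did not see. Its snapshot was therefore later, and it saw $V_b$. This proves the claim for $i=1$.

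Assume the claim for $i$. Every $\kappa$ posted in round $i$ contains $Z_i$. So either nothing is posted and $Z_{i+1}=Z_i$, or $Z_{i+1}\subseteq\tau\cup\kappa$ for a post with the largest $\tau$. Suppose $b$ performs $v$ in round $i$ and $a$ goes on. One of them sees the other's post. In both cases $v$ lies in a face $\tau$ seen by $a$. This proves the claim, and hence (N2).

The smallest $\tau$ ever posted in round $i$ contains a vertex of some caller. That caller never enters round $i+1$. So nobody enters round $n+1$, which gives (N1). Round $0$ gives (N3). ∎

**Example 1 (Chairs).** Each of $n\ge3$ agents must sit on one of $\ell\ge n$ chairs, and no chair holds two agents. A link of rank $r$ is the chessboard complex $M_{r,r+\ell-n}$.

For $2\le p\le q$, put $\nu=\min(p,\lfloor(p+q+1)/3\rfloor)$. The complex $M_{p,q}$ is $(\nu-2)$-connected [BLVŽ94] and not $(\nu-1)$-connected [SW07]. So, for $k\le n$, the situation is $k$-negotiable iff $\ell\ge n+k-1$.

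If $\ell=n+1$, the links of rank $3$ are copies of the torus $M_{3,4}$ [BLVŽ94]. By Fact 2, their deviation group is $\mathbb Z^2$.

## 4 Negotiability up to the granularity of actions

### 4.1 Our approach

Call an action system *tame* if its deviation graphs are connected and its deviation groups are finite. We show in four steps that a tame action complex is refined by a CM action complex.

First, a *killing lemma* removes a higher homotopy group without damaging the links. The classical way of killing a homotopy group produces an infinite space, and the main difficulty is to cut it down to a finite refinement. We do so by averaging. An alternating function of at least two arguments shrinks under averaging, since it vanishes when two arguments coincide. The same method is unavailable for $\pi_1$, where the functions have one argument.

Second, a *grafting lemma* inserts an improved link into the whole system and preserves tameness.

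Third, a *separation lemma* turns an action system into an action complex.

Fourth, we repair the links by induction, from large faces to small ones.

**Definition 8 (Tight refinements).** A refinement $f$ is *tight* if $\mathrm{lk}\,x\to\mathrm{lk}\,f(x)$ is $(r(x)-1)$-connected for every nonempty face $x$ with $r(x)\ge1$.

Tight refinements compose. Under a tight refinement, a nonempty face is spherical if its image is.

### 4.2 Killing lemma

**Lemma 1 (Killing).** *Let $P$ be an action system over $N$ whose nonempty faces are spherical. Assume that $P$ is $(m-1)$-connected, where $2\le m\le|N|-2$. Then $P$ has a tight refinement that is $m$-connected.*

*Proof.* **Step 1: killing $\pi_m$ in an infinite space.**

By the Hurewicz theorem, $G=\pi_m(P)\cong H_m(P)$ is finitely generated. Write $G=\mathbb Z^d\oplus T$ with $T$ finite. The *size* of an element is the maximum norm of its component in $\mathbb Z^d$. The size of a cochain is the largest size of its values.

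Choose a simplicial $m$-cocycle $e$ on $P$, with values in $G$, that induces the isomorphism $H_m(P)\to G$. We treat cochains as alternating functions of vertices, vanishing on repeated arguments.

Let $\widehat P$ be the simplicial set generated by $P$. A $q$-simplex of $\widehat P$ is a face $\sigma$ together with a weakly increasing surjection $\{0,\dots,q\}\to\mathrm{ag}(\sigma)$. Thus its vertices are *labeled* by agents, with repetitions allowed. The cocycle $e$ pulls back to each such simplex.

Let $E$ be the simplicial set whose simplices $y$ are simplices of $\widehat P$ equipped with an $(m-1)$-cochain $c_y$ such that $\delta c_y=e$. Write $\sigma_y$ for the underlying face of $P$, and put $r(y)=r(\sigma_y)$. The size of $y$ is that of $c_y$.

The map $\delta:C^{m-1}(\Delta^\bullet;G)\to Z^m(\Delta^\bullet;G)$ is a Kan fibration with contractible total space and base $K(G,m)$ [May67, §23]. The set $E$ is its pullback along $e$. By the long exact homotopy sequence, $E$ is $m$-connected.

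Let $x$ be a simplex of $E$ or the empty simplex. Define a simplicial set $E(x)$ as follows. Its $q$-simplices are the simplices of $E$ in which the vertices with labels in $\mathrm{ag}(\sigma_x)$ span $x$, and which have $q+1$ further vertices. We call these vertices *new*. Faces and degeneracies act on the new vertices. In particular, $E(\emptyset)=E$.

If $x$ is nonempty, then
$$E(x)\to\widehat{\mathrm{lk}\,\sigma_x}\quad\text{is a trivial Kan fibration.}\tag{1}$$
Indeed, a lifting problem for $\partial\Delta^q\subseteq\Delta^q$ asks us to extend a solution of $\delta c=e$ from $x*\partial\Delta^q$ to $x*\Delta^q$. Both complexes are contractible, so their relative cohomology vanishes and an extension exists. Thus the map is a weak equivalence. It is also surjective on vertices, and this last property holds for empty $x$ too.

From now on we realize simplicial sets without collapsing degenerate simplices. This does not change homotopy types.

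**Step 2: bounding the cochains.**

Let $E^\lambda(x)$ consist of the simplices of $E(x)$ of size at most $\lambda$. Call $x$ *short* if each agent labels at most $n$ of its vertices.

*Claim A. There is an integer $L$ such that, for every short $x$ of size at most $L$, the inclusion $E^L(x)\to E(x)$ is $(n-1)$-connected, and every vertex of $\mathrm{lk}\,\sigma_x$ is the image of a vertex of $E^L(x)$.*

Let $\lambda\ge L$, with $L$ to be chosen. We will deform the $(n-1)$-skeleton of $E^{\lambda+1}(x)$ into $E^\lambda(x)$.

Let $y$ be a simplex of that skeleton. Let $U$ be the set of vertices of $x$, and $V$ the set of new vertices of $y$. Then $|U\cup V|\le\nu$, where $\nu=n^2+n$.

Take a vertex $b_W$ for each nonempty $W\subseteq V$, labeled like the first vertex of $W$. The sets
$$V_0\cup\{b_{W_1},\dots,b_{W_j}\},\qquad V_0\subseteq W_1\subsetneq\dots\subsetneq W_j\subseteq V,$$
together with the subsets of $V$, form the usual triangulation $\Pi(V)$ of the prism $\Delta^V\times[0,1]$. Its bottom is $\Delta^V$ and its top is the barycentric subdivision of $\Delta^V$. Put $C=\Delta^U*\Pi(V)$. Through the labels, $e$ pulls back from $\sigma_y$ to $C$.

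We first define an $(m-1)$-cochain $\tilde c$ on $C$ with values in $\mathbb R^d$. Given a face, replace each of its vertices $b_W$, independently, by a uniformly random element of $U\cup W$. Let $\tilde c$ be the expected value of the $\mathbb Z^d$-component of $c_y$. Each value of $\delta\tilde c$ is an average of values of that component of $e$. So the size of $\delta\tilde c$ is at most the size of $e$.

Suppose an $(m-1)$-face contains some $b_W$, and take the largest such $W$. Since $m\ge2$, the face has another vertex. After replacement, that vertex lies in $U\cup W$. It coincides with the replacement of $b_W$ with probability at least $1/\nu$, and then $c_y$ gives $0$. So on this face
$$|\tilde c|\le(1-1/\nu)(\lambda+1).\tag{2}$$

Next we construct a $G$-valued cochain $c'$ on $C$ with these properties:

- $c'$ extends $c_y$, and $\delta c'=e$;
- for nonempty $W\subsetneq V$, its restriction to $\Delta^U*\Pi(W)$ is the cochain chosen for the corresponding face of $y$;
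- its $\mathbb Z^d$-component differs from $\tilde c$ by at most a constant $\beta_{|V|}$, independent of $x$, $y$, $\lambda$ and $L$.

We use induction on $|V|$. The values of $c'$ are already prescribed, consistently, on the join $C_0$ of $\Delta^U$ with the bottom and sides of the prism. Extend them to a cochain $c''$ on $C$ by rounding $\tilde c$, with torsion component $0$.

Then $e-\delta c''$ is a cocycle vanishing on $C_0$. Its size is bounded in terms of $e$, $m$ and the earlier constants. Both $C$ and $C_0$ are contractible, so $e-\delta c''=\delta h$ for some $h$ vanishing on $C_0$. There are finitely many pairs $(C,C_0)$ up to isomorphism, and each carries finitely many cocycles within this bound. So $h$ can be chosen of uniformly bounded size. Put $c'=c''+h$.

Let $\beta$ be the largest of the constants, and choose $L\ge\nu(\beta+1)$. By (2), the value of $c'$ has size at most $\lambda$ on every $(m-1)$-face containing some $b_W$.

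Order the vertices of each face of $C$ by their labels. Break ties by putting the vertices of $y$ first, in their given order, followed by the vertices $b_W$ in order of $|W|$. With the cochain $c'$, each face of $\Pi(V)$ now defines a simplex of $E^{\lambda+1}(x)$, compatibly with taking faces.

The prisms therefore combine into a homotopy of the $(n-1)$-skeleton. It ends in $E^\lambda(x)$, and it moves points of $E^\lambda(x)$ within $E^\lambda(x)$. By cellular approximation, $E^\lambda(x)\to E^{\lambda+1}(x)$ is $(n-1)$-connected. The homotopy also takes each vertex to one over the same vertex of $\mathrm{lk}\,\sigma_x$. Since $E(x)$ is the increasing union of the $E^\lambda(x)$, Claim A follows.

**Step 3: removing repeated labels.**

Let $R(x)$ consist of the simplices of $E^L(x)$ whose new vertices have distinct labels. We use a "bad simplex" argument of the kind found in [HV17].

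*Claim B. If $x$ is short, has size at most $L$, and has rank $r\ge1$, then $R(x)\to E^L(x)$ is $(r-1)$-connected.*

We use induction on $r$. Let $F_j$ consist of the simplices of $E^L(x)$ in which at most $j$ new vertices carry a repeated label. Then $F_0=F_1=R(x)$.

For $j\ge2$, consider the simplices $z$ of $E^L(x)$ with exactly $j$ new vertices, all carrying repeated labels. We obtain $F_j$ from $F_{j-1}$ by attaching $\Delta^{j-1}*R(z)$ along $\partial\Delta^{j-1}*R(z)$ for each such $z$.

If $j>r$, all added cells have dimension at least $r$.

Suppose $j\le r$. Then $z$ is short and nonempty. Its new vertices use $s$ labels, where $1\le s\le j-1$. So $1\le r(z)=r-s<r$. By the inductive hypothesis, Claim A and (1), the map $R(z)\to\mathrm{lk}\,\sigma_z$ is $(r-s-1)$-connected. Since $\sigma_z$ is spherical, $R(z)$ is $(r-s-2)$-connected. Hence $\partial\Delta^{j-1}*R(z)$ is $(r-2)$-connected, and $\Delta^{j-1}*R(z)$ is a cone on it.

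In both cases $F_{j-1}\to F_j$ is $(r-1)$-connected. This proves Claim B.

**Step 4: the refinement.**

Let $P'$ be $R(\emptyset)$ together with the empty face, and put $f(x)=\sigma_x$. Then $P'$ is finite, and the link of $x$ in $P'$ is $R(x)$.

By Claim A, every extension of $f(x)$ by one agent lifts to an extension of $x$. Iterating, we see that $P'$ is an action system and $f$ is a refinement. It is tight by Claims A and B and (1). Finally, $P'\to E$ is $(|N|-1)$-connected and $m\le|N|-2$. So $P'$ is $m$-connected. ∎

**Corollary 1.** *Let $P$ be a connected action system over at least three agents. If its nonempty faces are spherical and $\pi_1(P)$ is finite, then it has a tight CM refinement.*

*Proof.* The universal cover is finite and leaves the links of nonempty faces unchanged. So it is a tight refinement. Now apply Lemma 1 for $m=2,\dots,|N|-2$. ∎

### 4.3 Grafting lemma

**Definition 9 (Grafted action systems).** Let $\sigma$ be a nonempty face of $P$, let $S=\mathrm{ag}(\sigma)$, and let $g:\Lambda\to\mathrm{lk}\,\sigma$ be a refinement. The *grafted system* $P'$ has two kinds of faces.

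- The *old* faces are the faces of $P$ that are not $\ge\sigma$. They restrict as in $P$.
- The *inserted* faces are the faces $y$ of $\Lambda$, including its empty face, with $S$ added to their agents. If $S\subseteq A$, then $y|_A$ is computed in $\Lambda$. Otherwise $y|_A=g(y)|_A$, which is old.

Let $f:P'\to P$ be the identity on old faces and $g$ on inserted ones. If $x$ is old and $x\le\tau$, then every preimage of $\tau$ is $\ge x$. Since $g$ is a refinement, it follows that $P'$ is an action system and $f$ is a refinement.

**Lemma 2 (Grafting).** *Assume that $r(\sigma)\ge3$, that $g$ is tight, and that $\Lambda$ is CM.*
1. *All inserted faces are spherical. An old face $x\not\le\sigma$ that is spherical in $P$ is spherical in $P'$.*
2. *If $P$ is tame, then so is $P'$.*

*Proof.* Inserted faces have CM links, so Fact 2 settles both claims for them. An old face with no common extension with $\sigma$ keeps its link. It remains to consider an old face $x$ that has such an extension. Then $s=|S-\mathrm{ag}(x)|\ge1$.

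(1) Let $r=r(x)$. We may assume $r\ge2$. Let $O$ be the part of $\mathrm{lk}_P\,x$ formed by old faces. Let $\rho$ range over the common extensions of $x$ and $\sigma$ with agents $\mathrm{ag}(x)\cup S$. Since $x\not\le\sigma$, we have $\rho>\sigma$.

We obtain $\mathrm{lk}_P\,x$ from $O$ by attaching a cone along each
$$B_\rho=\partial\Delta^{s-1}*\mathrm{lk}\,\rho.$$
We obtain $\mathrm{lk}_{P'}\,x$ from $O$ by attaching a cone along each $B_{\rho'}=\partial\Delta^{s-1}*\mathrm{lk}\,\rho'$ with $g(\rho')=\rho$, through the map $B_{\rho'}\to B_\rho$. By tightness, this map is $(r-2)$-connected. Since $\Lambda$ is CM, $B_{\rho'}$ is $(r-3)$-connected.

First attach the cone for just one $\rho'$ over each $\rho$, and call the result $Y$. Up to homotopy, $B_\rho$ arises from $B_{\rho'}$ by adding cells of dimension at least $r-1$. So $\mathrm{lk}_P\,x$ arises from $Y$ by adding cells of dimension at least $r$. Hence $Y$ is $(r-2)$-connected. Attaching the remaining cones preserves this.

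(2) Write $D'$ and $\Gamma'$ for deviation graphs and groups in $P'$. Fix $a\in S-\mathrm{ag}(x)$. Two distinct profiles in one fibre of $f:D'(x)\to D(x)$ are joined by a $b$-edge for every $b\in S-\mathrm{ag}(x)$. Every edge of $D(x)$ lifts, because $f$ is a refinement. So $D'(x)$ is connected.

Given a closed walk in $D(x)$, lift each edge and connect the lifts, and a chosen base point, by $a$-edges within the fibres. Different choices differ by closed walks involving $a$ and at most one other agent. So we obtain a homomorphism
$$H:\pi_1(D(x))\to\Gamma'(x).$$
It is surjective, since every edge within a fibre is parallel to an $a$-edge and can be replaced by it in $\Gamma'(x)$.

We show that $H$ kills each closed walk $\gamma$ whose edges belong to agents $b,b'\notin\mathrm{ag}(x)$.

Suppose $b\in S$. We may connect the lifts by $b$-edges instead of $a$-edges. The lifted walk then involves only $b$ and $b'$, so it is trivial. The case $b'\in S$ is symmetric. Taking $b=a$ covers all closed walks of one agent.

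Suppose $b,b'\notin S$ and $b\ne b'$. Then $\gamma$ lies in $D(z)$ for a face $z\ge x$ with agents $N-\{b,b'\}$. If $z$ is old, all profiles above it are old, and $\gamma$ lifts unchanged. Otherwise $z>\sigma$, because $r(\sigma)\ge3$. Choose $z'$ over $z$. By tightness, $\mathrm{lk}\,z'\to\mathrm{lk}\,z$ is surjective on $\pi_1$. So, modulo closed walks of one agent, $\gamma$ is the image of a closed walk in $D'(z')$. That walk involves only $b$ and $b'$.

Thus $\Gamma'(x)$ is a quotient of the finite group $\Gamma(x)$. ∎

### 4.4 Separation lemma

**Lemma 3 (Separation).** *Every action system of level $k$ is refined by an action complex of level $k$.*

*Proof.* **Step 1: partitioning a product.**

*Claim. For every nonempty set $S$ of agents and every $M\ge1$, there are finite nonempty sets $V_a$, for $a\in S$, and a surjection $h:\prod_{a\in S}V_a\to\{1,\dots,M\}$ with the following property. For each $i$, the complex $H_i$ with profiles $h^{-1}(i)$ is CM and contains every tuple on a proper subset of $S$.*

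For one agent, let $h$ be the identity on $\{1,\dots,M\}$. Suppose $h$ is given for $S$, and let $b$ be a further agent.

First replace each $V_a$ by $V_a\times\{0,1\}$, with $h$ ignoring the second components. This preserves the property, by Fact 1 applied to all links. Each $H_i$ now contains an *octahedron*, that is, a join of two-element subsets of the sets $V_a$.

Let $V_b$ consist of all functions $\varphi$ obtained from $h$ by permuting each $V_a$. Put $h^+(u,\varphi)=\varphi(u)$. The resulting complex $H_i^+$ contains all tuples on proper subsets of $S\cup\{b\}$. The link of a vertex $\varphi$ is a copy of $H_i$, so all faces involving $b$ are spherical.

Let $x$ be a face without $b$ that omits $t$ agents of $S$. We need its link to be $(t-1)$-connected, and this is clear for $t=0$. For $t\ge1$, the link arises from a join $J$ of $t$ sets by coning off one $(t-2)$-connected subcomplex for each $\varphi$. So the inclusion of $J$ is $(t-1)$-connected.

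The space $J$ is homotopy equivalent to a wedge of $(t-1)$-spheres represented by octahedra. Each of these octahedra, joined with $x$, lies in a permuted copy of $H_i$. It is therefore coned off. This proves the claim.

**Step 2: separating faces.**

Let $P$ have level $k$, and fix a set $S$ of at least two of its agents. Number the elements of $P_S$ by $1,\dots,M$, and take $h$ from the claim.

Let the faces of $P'$ be the pairs $(\tau,u)$, where $\tau$ is a face of $P$ and $u\in\prod_{a\in S\cap\mathrm{ag}(\tau)}V_a$. If $S\subseteq\mathrm{ag}(\tau)$, we require $h(u)$ to be the number of $\tau|_S$. Restrictions are componentwise. Every tuple on a proper subset of $S$ extends into every $H_i$. So $P'$ is an action system and the projection is a refinement.

Consider the map $\mathrm{lk}(\tau,u)\to\mathrm{lk}\,\tau$. The preimage of a closed simplex with $j$ vertices is either a join of nonempty sets, or the join of a link in some $H_i$ with a possibly empty simplex. So it is $(j-2)$-connected. By Fact 1, $P'$ has level $k$.

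Faces of $P'$ with agents $S$ are determined by their vertices, since $u$ determines $\tau$. If faces with agents $S'$ were determined by their vertices in $P$, they still are in $P'$. Treating all sets $S$ in turn gives an action complex. ∎

### 4.5 The main theorem by induction

**Theorem 2.** *Let $K$ be a finite action complex over $\mathrm{AG}$. The following conditions are equivalent:*
1. *$K$ is refined by a finite wait-free negotiable action complex;*
2. *$K$ is refined by a finite $3$-negotiable action complex;*
3. *all deviation graphs of $K$ are connected, and all its deviation groups are finite.*

*Proof.* (1) ⇒ (2) is immediate.

(2) ⇒ (3). Let $f:K'\to K$ be such a refinement. By Theorem 1 and Fact 2, the deviation graphs of $K'$ are connected and its deviation groups are trivial.

Let $\sigma$ be a face of $K$, and choose $x$ over it. The map $f$ sends $D(x)$ onto $D(\sigma)$, possibly collapsing edges. So $D(\sigma)$ is connected. Fix a profile $w\ge x$. By Definition 6, every closed walk at $f(w)$ lifts to a walk starting at $w$.

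If two such lifts have the same endpoint, the original walks differ by the image of a closed walk in $D(x)$. They then represent the same element of $\Gamma(\sigma)$. There are finitely many endpoints, so $\Gamma(\sigma)$ is finite.

(3) ⇒ (1). We show that every tame action system $P$ has a CM refinement. Suppose $P$ is not CM. Let $j$ be the largest number of agents in a nonspherical face. We use induction on $j$, and within that on the number of nonspherical faces with $j$ agents.

Let $\sigma$ be such a face. By Fact 2(1), $P$ has level $2$, so $r(\sigma)\ge3$ and $\mathrm{lk}\,\sigma$ is connected. All faces above $\sigma$ other than $\sigma$ itself are spherical. By Fact 2(2), $\pi_1(\mathrm{lk}\,\sigma)\cong\Gamma(\sigma)$, which is finite. Corollary 1 gives a tight CM refinement $\Lambda$ of $\mathrm{lk}\,\sigma$.

If $\sigma$ is empty, we are done. Otherwise graft $\Lambda$ into $P$. By Lemma 2, the result is a tame refinement of $P$. It has fewer nonspherical faces with $j$ agents, and none with more agents. So it is CM or the inductive hypothesis applies.

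Now apply Lemma 3 to a CM refinement of $K$. We get a CM action complex refining $K$, which is wait-free negotiable by Theorem 1. ∎

**Example 2.** Consider Example 1 again. With $n$ chairs, some deviation graph is disconnected. With $n+1$ chairs, some deviation group is infinite. With at least $n+2$ chairs, the complex is $3$-negotiable. So it has a finite wait-free negotiable refinement iff there are at least $n+2$ chairs.

## 5 The logics of negotiable models

Let $\mathsf L_k$ be the set of state formulas of $\Psi$ that hold at all states of all finite $k$-negotiable models.

**Lemma 4.** *From an action complex $K$ over $\mathrm{AG}$ we can compute a formula $\chi_K$ such that, for every $k$, $\chi_K$ is satisfiable in a $k$-negotiable model iff $K$ is refined by a $k$-negotiable action complex.*

*Proof.* We use a frame formula in the style of Jankov and Fine. Take an atom $p_w$ for each profile $w$ of $K$. Let $\mathsf{one}$ say that exactly one of these atoms holds, and put $\theta_\sigma=\mathsf X\bigvee_{w\ge\sigma}p_w$. Let $\chi_K$ be
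$$\exists\mathsf X\top\wedge\forall\mathsf X\,\mathsf{one}\wedge\bigwedge_{\sigma\in K}\forall\Big(\theta_\sigma\to\Big([\mathrm{ag}(\sigma)]\theta_\sigma\wedge\bigwedge_{w\ge\sigma}\neg[\mathrm{ag}(\sigma)]\neg\mathsf Xp_w\Big)\Big).$$

Suppose it holds at $s$. Given $x\in K_s$, take a move extending $x$, and let $p_w$ hold at its outcome. Put $f(x)=w|_{\mathrm{ag}(x)}$. The first conjunct of the consequent makes $f$ well defined, and the second makes it a refinement.

Conversely, let $f:K'\to K$ be a refinement. Take a root with complex $K'$, and a terminal state labeled $p_w$ for each $w$. Let $f(\sigma)$ be the only outcome of each available profile $\sigma$. The root satisfies $\chi_K$. ∎

**Theorem 3.** *Let $n\ge3$.*
1. *For every $k$, the coalition formulas in $\mathsf L_k$ are exactly the theorems of MCL.*
2. $\mathsf L_1\subsetneq\mathsf L_2\subsetneq\mathsf L_3=\mathsf L_4=\dots=\mathsf L_n$.
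3. *$\mathsf L_1$ and $\mathsf L_2$ are decidable.*
4. *$\mathsf L_3$ is $\Pi^0_1$-complete. Whether an action complex meets the conditions of Theorem 2 is $\Sigma^0_1$-complete.*

*Proof.* (1) MCL is sound. The completeness proof in [LJ25] gives finite countermodels, since each inductive step grafts finitely many models onto a finite game form.

Take such a countermodel. At every nonterminal state, give each agent a new action, *waiting*. If a coalition $B$ performs an available $\sigma_B$ and all other agents wait, let the outcomes be the old outcomes of $\sigma_B$. No other profile is available.

Old joint actions keep their outcomes. A new joint action of $A$ has the outcomes of its nonwaiting part, and these include the outcomes of some old available joint action of $A$. So all coalition formulas keep their truth values.

The new model is wait-free negotiable. Each agent writes its attempt and takes a snapshot. It performs the attempt if the attempts seen form a face, and otherwise it performs the waiting action. All nonwaiting performed actions lie in the largest snapshot that is a face.

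(2) The inclusions are clear. By Theorem 2, every $3$-negotiable model is refined by a wait-free negotiable one. So $\mathsf L_3=\mathsf L_n$ by Fact 3. For strictness, apply Lemma 4 to the complexes with $n$ and $n+1$ chairs. The first has no refinement of level $2$, since refinements map deviation graphs onto deviation graphs. The second has level $2$, but no refinement of level $3$.

(3) $\mathsf L_1$ is the logic of all finite models. The standard translation of $\Psi$, with one relation for $t\in\mathrm{out}(s,\sigma)$, is guarded. The guarded fragment is decidable and has the finite model property [Grä99].

For $\mathsf L_2$, we decide satisfiability by induction on the nesting depth of $\mathsf X$. Atoms at a fresh root can be set freely. So it suffices to treat a conjunction of formulas $\forall\theta$ and $\neg\forall\theta$. If there is no negative conjunct, a terminal state satisfies it.

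Otherwise, replace the outer occurrences of $\forall$ by $[\emptyset]$, and regard the outermost subformulas $\mathsf X\phi_i$ as atoms. Call the result $\eta$. By the inductive hypothesis, we can compute the disjunction $\xi$ of those truth assignments to these atoms whose corresponding combinations of the $\phi_i$ are satisfiable.

Read $\eta\wedge[\emptyset]\xi$ in epistemic S5 with knowers $0,\dots,n$, taking $[A]$ to be common knowledge in $\{0\}\cup(\mathrm{AG}-A)$. That logic is decidable and has the finite model property [FHMV95, Chapter 3]. We claim that this formula is satisfiable there iff our conjunction is satisfiable in a $2$-negotiable model.

Given a state satisfying the conjunction, take its moves as worlds. Let knower $0$ relate moves with equal profiles, and let knower $a$ relate moves whose profiles agree outside $a$. The deviation graphs are connected, so the two readings of $[A]$ agree.

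Conversely, take a finite connected epistemic model of the formula. Let $P_A$ be the set of classes of the equivalence relation generated by the knowers in $\{0\}\cup(\mathrm{AG}-A)$. This is an action system with connected deviation graphs. Lemma 3 gives a refinement $f:K\to P$ by an action complex of level $2$.

For each world $w$, choose a separate pointed $2$-negotiable model realizing its truth assignment, with point $t_w$. Add a root with complex $K$, and give each available profile $\sigma$ the outcomes $t_w$ for $w\in f(\sigma)$. As in Fact 3, the move $(\sigma,t_w)$ and the world $w$ agree on all subformulas of $\eta$. So the root satisfies the conjunction.

(4) Simple connectivity of finite complexes is recursively enumerable, and hence so is having level $3$. This gives both upper bounds.

For hardness we use the Adian–Rabin construction [Rab58]. From a Turing machine one can compute a finite presentation of a group $G$ that is trivial if the machine halts and infinite otherwise. Compute a finite connected simplicial complex $Y$, with at least one edge, such that $\pi_1(Y)\cong G$.

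Take the $2$-skeleton of a triangulation of $Y\times[0,1]$. It has fundamental group $G$, each of its faces lies in a triangle, and its vertex links are connected. Let $K$ be its barycentric subdivision, with the barycentres of $(i-1)$-simplices as the actions of agent $i$. This is an action complex of level $2$ over three agents. By Fact 2, $\Gamma(\emptyset)\cong G$, and the other deviation groups are trivial.

Give each remaining agent one action, compatible with everything. This creates no new deviation graphs. The resulting complex is therefore tame iff the machine halts. Theorem 2 and Lemma 4 finish the proof. ∎

## 6 Further work

We leave three questions open.

The first concerns size. Our refinements use bounded cochains and repeated partitions of products, and we have not estimated their growth. How many ways of sitting do $n$ agents need in order to share $n+2$ chairs?

The second concerns infinite sets of actions. Finiteness is used to bound the deviation groups, and also to choose one subdivision in the protocol. We expect that connected deviation graphs suffice when infinite refinements are allowed, but we have not proved this.

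The third concerns other accounts of trying. One could require protocols to treat agents symmetrically, or allow an agent to wait for some of the others. It would be interesting to know whether the resulting hierarchies also collapse under refinement.
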